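# What We Can Teach: Data Augmentation for NP-hard Problems in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a limited set of solved instances of an NP-hard problem be turned into an unlimited training set that still represents the problem? Yehuda, Gabel and Schuster proved that error-free polynomial-time generators cannot reach all instances unless NP = coNP, and argued that efficiently generated data is therefore biased. We show that when an instance is a vector of random weights, the bias can be removed at quasi-polynomial cost, up to a small amount of noise. Our main theorem is that every strongly log-concave distribution, after Gaussian smoothing, can be learned in total variation in quasi-polynomial time. It yields a sampler of negative instances for every optimization problem with a linear objective. For symmetric problems, such as the traveling salesman problem and weighted MAX-$k$-XOR, it yields near-optimally solved instances that are statistically close to true Gaussian instances. We also prove, unconditionally, that no method of this generality has polynomial cost.

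## 1 Introduction

A model trained to solve an NP-hard problem needs many solved instances, and exact solvers are too slow to supply them. Practitioners therefore build instances around a known solution, or solve a seed set and enlarge it by rewriting (Selsam et al., 2019; Lample & Charton, 2020).

Yehuda, Gabel and Schuster (2020) identified a limit to this practice. Unless NP = coNP, no polynomial-time generator that never errs can produce every labeled instance of an NP-hard problem. The obstacle is the negative class, since the generator's random bits would certify that an instance has no solution. They concluded that generated data represents an easier sub-problem, even when generation starts from an exactly solved seed set.

Their theorem concerns the instances that a generator can reach. Training and testing depend on the distribution that it produces. This leaves open whether a seed set can be augmented into that distribution, and at what cost.

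We study this question for *linear problems*: given weights $x\in\mathbb R^D$, maximize $\langle x,a\rangle$ over a fixed finite set $T$. The instances whose optimum is at most a threshold form a convex set. So do the instances for which a given solution is optimal. These sets may have exponentially many faces, exponentially small probability and an intractable membership problem. We show that their convexity is nevertheless enough.

**Our Contributions.** Write $\eta$ for the noise level and $\delta$ for the error in total variation. We prove the following without complexity assumptions.

1. One algorithm learns to sample any 1-strongly log-concave distribution, smoothed by noise $\eta$, with seed size and running time $D^{O(\eta^{-2}\log^3(D/\eta\delta))}$. To our knowledge no subexponential bound was known.
2. The smoothed negative class of every linear problem can be augmented at this cost, however rare that class is.
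3. For symmetric problems with Gaussian weights, the same cost gives instances within $\delta$ of the true distribution, with near-optimal solutions. A further small shift of the instance makes the solution exactly optimal.
4. Some linear problems require cost $D^{\Omega(\eta^{-1}\log D)}$, and cost $\exp(D^{\Omega(1)})$ without noise.

Thus, for constant $\delta$ and for $\eta$ down to a small inverse power of $D$, the worst-case cost of augmenting a negative class is $\exp\big((\eta^{-1}\log D)^{\Theta(1)}\big)$.

## 2 Case Study: Teaching an NP-hard Problem

We first illustrate the difficulty on weighted MAX-$k$-XOR.

### 2.1 Problem Definition

Fix $k\ge2$. An instance on $N$ variables has a weight $x_S$ for each $k$-element set $S\subseteq[N]$, so $D=\binom Nk$. The task is to maximize
$$\sum_S x_S\prod_{i\in S}s_i=\langle x,a_s\rangle$$
over $s\in\{\pm1\}^N$. The problem is NP-hard, and for $k=2$ it is equivalent to weighted MAX-CUT.

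We take the weights to be independent standard Gaussians. The expected optimum is then $\Theta(N^{(k+1)/2})$. For even $k\ge4$, Gamarnik et al. (2020) prove lower bounds against low-degree algorithms that try to approach it.

### 2.2 Data Generation

**Planting.** Choose $s$ and output $Z+\beta a_s$, where $Z$ is standard Gaussian. To give $s$ the value of a typical optimum we need $\beta=\Theta(N^{-(k-1)/2})$, which moves the instance a distance $\Theta(\sqrt N)$. The effect of flipping one variable is then Gaussian, with mean and standard deviation of the same order. In expectation a constant fraction of single flips improve the label, which cannot happen at an optimum.

**Rewriting.** Take one of $n$ solved seeds, permute and negate its variables, and add a little noise. The output makes an angle below $60^\circ$ with one of $n2^NN!$ fixed vectors. A true instance does so with probability at most $n2^NN!\,e^{-D/8}$. Unless $n$ is exponential in $D$, the two distributions are almost disjoint.

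### 2.3 Discussion

The seeds can be put to better use. Negate variables in each seed so that its optimal assignment becomes $(1,\dots,1)$. The seeds are now independent samples from a Gaussian restricted to one convex cone. If we can learn that distribution, we can draw from it and negate variables at random. The next section shows that it can be learned, up to noise.

## 3 Removing the Bias from Samplers

Throughout, $D\ge2$, $\gamma$ is the standard Gaussian measure, and $Z\sim\gamma$ is independent of everything else. Running times count operations on real numbers, including Gaussian draws.

**Definition 3.1.** A distribution is *$\kappa$-strongly log-concave* if its density is $\exp(-\kappa|x|^2/2-V(x))$ for a convex $V:\mathbb R^D\to\mathbb R\cup\{+\infty\}$.

This property survives conditioning on a convex set. It implies the Poincaré inequality $\operatorname{Var}f\le\kappa^{-1}\mathbb E|\nabla f|^2$, and hence $\operatorname{Cov}\preceq\kappa^{-1}I$ (Brascamp & Lieb, 1976).

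**Definition 3.2.** For $X\sim\mu$, let $\mu^\eta$ be the law of $X+\eta Z$. A sampler built from random seeds is *$\delta$-accurate* for a distribution if its total variation distance from that distribution, averaged over the seeds, is at most $\delta$.

By Markov's inequality, a $\delta^2$-accurate sampler is within distance $\delta$ with probability at least $1-\delta$.

### 3.1 Convex Classes Can Be Learned

The central step is that the optimal denoiser is very close to a polynomial of low degree, with bounds that do not depend on the dimension.

**Lemma 1.** *Let $X$ be 1-strongly log-concave, let $0<\sigma<1$, and put $Y=\sqrt{1-\sigma^2}\,X+\sigma Z$. For every integer $\ell\ge1$, each coordinate of $\mathbb E[X\mid Y]$ is within $L^2$ distance $3\cdot4^{-\ell}$ of a polynomial in $Y$ of degree at most $70000\,\ell^3/\sigma^2$.*

The Appendix contains the full proof. The idea is to use an operator $\mathcal A$ that adds a very small amount of noise and then transports the distribution back to where it was. Every function $\mathcal Af$ is exponentially close to a low-degree polynomial, and $\mathcal Af$ is a rough approximation of $f$ when $f$ is smooth. We show that the error $f-\mathcal Af$ is almost as smooth as $f$, in every order of derivative. It can therefore be approximated in turn, and the errors decrease geometrically.

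To turn the lemma into an algorithm we use two published results.

* **Regression** (Györfi et al., 2002, Theorem 11.3). Let $(Y,V)$ be a random pair with $|V|\le R$, and let $f=\mathbb E[V\mid Y]$. Let $\hat f$ be the least-squares fit to $n\ge2$ independent samples in a $K$-dimensional linear space $\mathcal F$, clipped to $[-R,R]$. Then
$$\mathbb E\|\hat f-f\|_2^2\le O(R^2K\log n/n)+8\inf_{\varphi\in\mathcal F}\|\varphi-f\|_2^2 .$$

* **Diffusion sampling** (Chen et al., 2023, Theorem 2). Let $Y\sim q$ have finite moments and $m_2^2=\mathbb E|Y|^2$. Let $q_t$ be the law of $e^{-t}Y+\sqrt{1-e^{-2t}}Z$. Suppose that all the scores $\nabla\log q_t$ are $L$-Lipschitz, $L\ge1$, and that we have estimates with $L^2(q_t)$ error at most $\alpha$ at times $h,2h,\dots,H$, where $h\lesssim1/L$. Then the denoising diffusion sampler, which evaluates each estimate once, has total variation error
$$O\Big(\sqrt{\mathrm{KL}(q\|\gamma)}\,e^{-H}+\big(L\sqrt{Dh}+Lm_2h+\alpha\big)\sqrt H\Big).$$

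**Theorem 2.** *There is an algorithm that, given $\eta,\delta\in(0,\frac12]$ and*
$$n=D^{O(\eta^{-2}\log^3(D/\eta\delta))}$$
*independent samples from a 1-strongly log-concave distribution $\mu$, builds a $\delta$-accurate sampler for $\mu^\eta$. Building the sampler and drawing from it each take time $n^{O(1)}$.*

*Proof.* Put $Q=D/(\eta\delta)$. Subtract the first seed from the others, and add it back to every output. Since $\operatorname{Cov}(\mu)\preceq I$, the translated distribution has a mean of norm at most $Q$, except with probability $\delta/2$. We condition on such a first seed. The Poincaré inequality then gives each coordinate a fourth moment $O(Q^4)$.

It suffices to sample from the law $q$ of $(X+\eta Z)/\sqrt{1+\eta^2}$. Each $q_t$ is the law of $r_tX+\sigma_tZ$, where $r_t^2+\sigma_t^2=1$ and $\sigma_t\ge\eta/2$. Its score is
$$\nabla\log q_t(y)=\frac{r_t\,\mathbb E[X\mid r_tX+\sigma_tZ=y]-y}{\sigma_t^2}. \tag{1}$$
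The score is $4\eta^{-2}$-Lipschitz by (4) in the Appendix. Convexity of relative entropy gives $\mathrm{KL}(q\|\gamma)\le Q^{O(1)}$.

Choose $H=O(\log Q)$ and $h=Q^{-O(1)}$. The diffusion sampler then has expected error at most $\delta/2$, provided that every coordinate of the conditional mean in (1), at every grid time, is estimated with expected squared error at most $Q^{-C}$. Here $C$ is an absolute constant, and we have bounded the largest squared error by the sum over all times and coordinates.

Fix a time and a coordinate $i$. Add fresh noise to each seed to form $r_tX+\sigma_tZ$. Regress $X_i$, clipped to $[-R,R]$, on the polynomials of degree at most $d=\lceil280000\,\ell^3/\eta^2\rceil$ in this noisy vector. They form a space of dimension at most $(D+1)^d$. Clipping changes the conditional mean by $O(Q^4/R^2)$ in squared $L^2$ norm. By Lemma 1 and the regression bound, the expected squared error is
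$$O\big(R^2(D+1)^d\log n/n+16^{-\ell}+Q^4/R^2\big).$$
This is at most $Q^{-C}$ for suitable $R=Q^{O(1)}$, $\ell=O(\log Q)$ and $n=(D+1)^{2d}Q^{O(1)}$. All the regressions and evaluations take time $n^{O(1)}$. ∎

The cost remains quasi-polynomial when $\eta=1/\operatorname{polylog}D$ and $\delta=\exp(-\operatorname{polylog}D)$.

### 3.2 Every Linear Problem Has a Negative Sampler

**Definition 3.3.** A *linear problem* consists of a finite set $T\subset\mathbb R^D$ of solutions and a 1-strongly log-concave distribution $\nu$ of instances. Put $\operatorname{opt}(x)=\max_{a\in T}\langle x,a\rangle$. For a threshold $\tau$, the *negative class* $\nu_-$ is $\nu$ conditioned on $\operatorname{opt}(x)\le\tau$. We assume that this event has positive probability.

For example, $T$ may be the feasible set of any bounded integer program, and $\nu$ a Gaussian centered at an arbitrary cost vector. Let $\omega$ be any number with $\Pr[\operatorname{opt}(Z)>\omega]\le\delta$.

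**Corollary 3.** *For every linear problem and threshold, seeds from $\nu_-$ yield a $\delta$-accurate sampler for $(\nu_-)^\eta$ at the cost in Theorem 2. Its output has optimum at most $\tau+\eta\omega$ with probability at least $1-2\delta$.*

*Proof.* The set $\{\operatorname{opt}\le\tau\}$ is an intersection of halfspaces, so $\nu_-$ is 1-strongly log-concave and Theorem 2 applies. The second claim follows from $\operatorname{opt}(X+\eta Z)\le\operatorname{opt}(X)+\eta\operatorname{opt}(Z)$. ∎

The algorithm is not told $T$, $\tau$ or $\nu$, and its cost does not depend on the probability of the negative class. The sampling claim also holds for any convex function in place of $\operatorname{opt}$, such as a log-partition function or the top eigenvalue of a weighted quantum Hamiltonian.

### 3.3 Symmetric Problems Have Unbiased Samplers

We next label instances with their solutions. In this setting the noise leaves the distribution of instances unchanged.

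**Definition 3.4.** A linear problem is *symmetric* if $\nu=\gamma$ and $T$ is the orbit of a point $a_0$ under a finite group $\mathcal G$ of orthogonal matrices. We require polynomial-time procedures for drawing a uniform element of $\mathcal G$ and, given $a\in T$, for finding $g_a\in\mathcal G$ with $g_aa=a_0$.

Permuting vertices makes the traveling salesman problem and densest $k$-subgraph symmetric. Changing signs does the same for weighted MAX-$k$-XOR on any fixed hypergraph, and for finding the nearest codeword of any binary linear code. Write $w=\mathbb E\operatorname{opt}(Z)$.

**Theorem 4.** *Consider a symmetric problem, and let $0<\varepsilon\le\frac18$ and $0<\delta\le\frac12$. From $n=D^{O(\varepsilon^{-1}\log^3(D/\varepsilon\delta))}$ exactly solved random instances one can build a $\delta$-accurate sampler for a pair $(Y,A)\in\mathbb R^D\times T$ such that*
$$Y\sim\gamma\qquad\text{and}\qquad\mathbb E\big[\operatorname{opt}(Y)-\langle Y,A\rangle\big]\le\varepsilon w .$$
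*Building the sampler and drawing from it each take time $n^{O(1)}$.*

*Proof.* Let $X\sim\gamma$ and let $A$ be its optimal solution, which is almost surely unique. Given $A=a$, the vector $X$ is a Gaussian conditioned on the convex cone
$$K_a=\{x:\langle x,a-a'\rangle\ge0\text{ for all }a'\in T\}.$$
Each $g\in\mathcal G$ preserves $\gamma$ and maps $K_a$ onto $K_{ga}$. Hence $A$ is uniform on $T$, and $g_AX$ has the law $\mu$ of a Gaussian conditioned on $K_{a_0}$.

Transform the seeds in this way and apply Theorem 2 with $\eta=\sqrt{2\varepsilon}$. To generate a pair, draw $U$ from the resulting sampler and a uniform $g\in\mathcal G$, and output $(gU/\sqrt{1+\eta^2},\,ga_0)$.

If $U$ had law exactly $\mu^\eta$, the output would be distributed as $(Y,A)$ with
$$Y=(X+\eta Z)/\sqrt{1+\eta^2}.$$
So the sampler is $\delta$-accurate for this pair. The vector $Y$ is standard Gaussian, and $\mathbb E\langle Y,A\rangle=w/\sqrt{1+\eta^2}\ge(1-\varepsilon)w$. ∎

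The same construction samples the smoothed positive class from positive seeds, since $K_{a_0}\cap\{x:\langle x,a_0\rangle>\tau\}$ is also convex.

**Corollary 5.** *Suppose that a sampler is within distance $\delta$ of the pair in Theorem 4. Let $M:\mathbb R^D\to T$ be a model of any size.*

1. *The probability that $M$ solves a generated instance, exactly or to any given accuracy, is within $\delta$ of that for a true instance.*
2. *If $\langle y,M(y)\rangle\ge\langle y,a\rangle-t$ for a fraction $1-\alpha$ of generated pairs $(y,a)$, then $M$ is within $t+\sqrt\varepsilon\,w$ of the optimum on a fraction at least $1-\alpha-\sqrt\varepsilon-\delta$ of true instances.*

*Proof.* The first claim follows from the definition of total variation. For the second, apply Markov's inequality to the nonnegative variable $\operatorname{opt}(Y)-\langle Y,A\rangle$. ∎

The generated sub-problem is therefore as hard as the original average-case problem, and generated test sets can be trusted.

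We can also make the labels exact. Say that $T$ has *growth* $\Gamma$ if every ball of radius $r$ centered in $T$ contains at most $e^{\Gamma r^2}$ points of $T$.

**Theorem 6.** *In Theorem 4, suppose that $T$ has growth $\Gamma$. Put $\eta=\sqrt{2\varepsilon}$, $q=\log_2(3/\delta)$ and $\kappa=\eta\sqrt{8\Gamma q}$. Replace each generated pair $(y,a)$ by $(y+\kappa a/\sqrt{1+\eta^2},\,a)$. Then the label is exactly optimal with probability at least $1-2\delta$.*

*Proof.* It suffices to show that $A$ is optimal for $X+\eta Z+\kappa A$ with probability at least $1-\delta$. Condition on $X$, and let $a'\in T$ be at distance $r>0$ from $A$. We have $\langle X,A-a'\rangle\ge0$. All points of $T$ have the same norm, so $\langle A,A-a'\rangle=r^2/2$.

Thus $a'$ beats $A$ only if $\eta\langle Z,a'-A\rangle>\kappa r^2/2$, which has probability at most $e^{-\Gamma qr^2}$. If $a'$ is the $i$-th closest point to $A$, counting $A$ first, then $i\le e^{\Gamma r^2}$. The union bound gives $\sum_{i\ge2}i^{-q}\le3\cdot2^{-q}=\delta$. ∎

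In our case study, changing $j$ variables changes $\Omega(jN^{k-1})$ coordinates of $a_s$. For even $k$ we identify $s$ with $-s$ and take $j\le N/2$. Hence $\Gamma=O(N^{1-k}\log N)$. With $\eta=\log^{-2}N$ and $\delta=1/N$, the shift has length $O(\sqrt N/\log N)$. This is a vanishing fraction of the shift used in planting, and it produces an exact optimum.

### 3.4 A Linear Problem with No Polynomial Sampler

We now show that both the superpolynomial cost and the noise in Corollary 3 are necessary.

**Theorem 7.** *There is $c>0$ such that the following holds for all large $D$ and all $0\le\eta\le\frac12$. Put*
$$\Lambda=\exp\big(c\min\{\eta^{-1}\log^2D,\;D^c\}\big),$$
*and consider linear problems in dimension $D$ with $\nu=\gamma$ and $\tau=1$.*

1. *An algorithm that sees only negative seeds and builds a $\frac1{10}$-accurate sampler for $(\nu_-)^\eta$ on every such problem needs at least $\Lambda$ seeds.*
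2. *Under any fixed encoding of samplers, some such problem has no sampler of fewer than $\Lambda$ bits within distance $\frac1{10}$ of $(\nu_-)^\eta$.*

*Proof.* We hide a polynomial with many coefficients in the boundary of a convex set, and amplify its effect by taking a product.

*The polynomials.* Put $b=\lfloor D^{1/47}\rfloor$, $j=\lfloor\min\{\eta^{-1}\log b,\sqrt b\}\rfloor$ and $M=\binom bj$. For a sign vector $(e_S)$ indexed by the $j$-element subsets of $[b]$, let
$$P(v)=(2bM)^{-1/2}\sum_Se_S\prod_{i\in S}v_i .$$
By Hoeffding's inequality and a union bound over the vertices of the cube, at least half of the sign vectors give $|P|\le1$ on $[-1,1]^b$. A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. We can therefore greedily choose at least $e^{M/8}/2$ bounded polynomials, any two of which differ in at least $M/4$ signs.

Let $\varphi(t)=\tanh(bt)$ and $F(x)=P(\varphi(x_1),\dots,\varphi(x_b))$. Then $|F|\le1$ and $\mathbb E_\gamma F=0$. Since $P$ is multilinear, its first and second partial derivatives are bounded by 1 on the cube. The entries of $\nabla^2F$ are thus bounded by $b^2$, and its operator norm by $b^3$.

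*They survive the noise.* Put $\sigma=\eta/\sqrt{1+\eta^2}$ and $\mathcal Nf(x)=\mathbb Ef(\sqrt{1-\sigma^2}\,x+\sigma Z)$. Smoothing a distribution and rescaling it by $(1+\eta^2)^{-1/2}$ applies $\mathcal N$ to its density relative to $\gamma$. With Gaussian norms,
$$\|\mathcal N\varphi\|_2\ge\mathbb E[\mathcal N\varphi\cdot\operatorname{sign}]\ge1-\tfrac1b-\tfrac2\pi\arcsin\sigma\ge e^{-2(\eta+1/b)} .$$
The function $\mathcal N\varphi$ is odd, so the products $\prod_{i\in S}\mathcal N\varphi(x_i)$ are orthogonal. For two distinct members $F,F'$ of our family and large $b$,
$$\|\mathcal N(F-F')\|_1\ge\tfrac12\|\mathcal N(F-F')\|_2^2\ge\frac{e^{-4j(\eta+1/b)}}{4b}\ge b^{-6}. \tag{2}$$

*The convex sets.* Put $t(x)=b^{-15}\big(b^3|x|^2+F(x)\big)$, which is convex, and let
$$K_F=\{(x,z)\in\mathbb R^b\times\mathbb R:\ z\ge t(x)-1\}.$$
This set is closed and convex, contains the origin in its interior, and has Gaussian measure at least $\frac12$.

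Let $\Phi$ be the normal distribution function. For a Gaussian conditioned on $K_F$, the density of $x$ relative to $\gamma$ is proportional to $\Phi(1-t(x))$. Since $\mathbb Et^2=O(b^{-22})$, this density equals
$$1-\frac{\Phi'(1)}{\Phi(1)}\,(t-\mathbb Et)$$
up to an $L^1$ error $O(b^{-22})$. The operator $\mathcal N$ contracts $L^1$. By (2), the smoothed distributions for $F$ and $F'$ are therefore at distance at least $\Omega(b^{-21})-O(b^{-22})\ge b^{-22}$.

Let $K\subset\mathbb R^D$ be the product of $b^{45}$ copies of $K_F$, with the remaining coordinates unconstrained. By Hoeffding's inequality over the copies, the smoothed conditional distributions for different $F$ are now at distance $1-o(1)$. Also $\gamma(K)\ge2^{-D}$.

The set $K$ is a countable intersection of halfspaces $\{\langle x,a\rangle\le1\}$. Keep finitely many whose intersection has measure at most $1.01\gamma(K)$, and let $T$ consist of their vectors $a$. We obtain at least $e^{M/8}/2$ linear problems whose smoothed negative classes are pairwise at distance at least $0.9$.

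*Conclusion.* No sampler is within $\frac1{10}$ of two of these distributions, so one of them requires $\Omega(M)$ bits.

For the bound on seeds, choose a problem uniformly from the family. Since $\mathrm{KL}(\nu_-\|\gamma)\le D\log2$, a set of $n$ seeds carries at most $nD$ bits of information about the choice. By Markov's inequality, the member of the family nearest to a $\frac1{10}$-accurate sampler is the right one with probability at least $\frac34$. Fano's inequality gives $n=\Omega(M/D)$. Both claims now follow from $\log M\ge\frac j2\log b$. ∎

## 4 Related Work

The complexity of generating solved instances was studied by Sanchis (1990), and Yehuda et al. (2020) brought it to bear on machine learning. Gal et al. (2026) generate labeled SAT instances aligned with a target benchmark and evaluate them empirically. Quiet planting compares planted and random instances of particular constraint satisfaction problems below the condensation threshold (Achlioptas & Coja-Oghlan, 2008; Krzakala & Zdeborová, 2009). Those generators are faster than ours and need no seeds. Theorem 4 reaches near-optimal solutions of every symmetric problem without analyzing its solution space.

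Without smoothing, log-concave density estimation suffers from the curse of dimensionality (Kim & Samworth, 2016). Kontonis et al. (2019) learn Gaussians restricted to unknown sets, at a cost governed by the measure and surface area of the set. The combination of polynomial regression with a diffusion sampler is due to Gatmiry et al. (2024) and Chen et al. (2024). The former obtain quasi-polynomial bounds for smoothed distributions supported on few small balls. The distributions here generally need exponentially many such balls.

The closest analytic result is the Gaussian rate of polynomial approximation for strongly log-concave measures [GR]. It was announced by Bizeul, in joint work with Klartag, and a version appears in [LD, Theorem 40]. It builds on the heat-flow monotonicity of Klartag & Putterman (2023). Step 2 of our Appendix reproduces this heat-flow argument in the form we need, and we claim no novelty for it. Applied directly to the denoiser, the Gaussian rate gives squared error of order $1/d$ per coordinate at degree $d$. A bound in total variation would then need degree of order $D$. Lemma 1 lowers the error to $\exp(-\Omega(d^{1/3}))$ for fixed noise.

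The Appell polynomials in Step 1 are a known tool, used in recent work on the Kannan–Lovász–Simonovits conjecture (Balasubramanian & Kasiviswanathan, 2026; Li & Zadik, 2026). Related bounds on derivatives of smoothed potentials appear in Chen et al. (2026). The transport map in Step 3 is that of Kim & Milman (2012), and Step 5 uses an interpolation inequality of Landau–Kolmogorov type. What we add is the iteration that combines these tools.

## 5 Discussion

We have shown that the hardness of a linear problem does not prevent its labeled instances from being augmented. We close with the scope of this result.

**Does this contradict the impossibility theorem?** No. That theorem concerns polynomial-time samplers that never err and reach every instance. Ours take quasi-polynomial time and allow a small error. Under these relaxations the generated problem need not be easier.

**Is an exact solver still needed?** Yes, to label the seeds. Their number does not depend on the model being trained or on how many examples it consumes. The constants in our bounds are far from practical.

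**Does the sampler solve the problem?** No. It goes from a solution to an instance, and we give no way to invert it. In our case study, low-degree denoisers suffice for this direction even where there are low-degree lower bounds for the other.

**Which problems are not covered?** We need continuous weights and a feasible set that does not depend on the instance. Our results do not apply to unweighted random 3-SAT or to conjunctive query containment. We also do not obtain exact labels and vanishing total variation together: Theorem 4 gives the latter and Theorem 6 the former.

**What remains open?** The exponent of $D$ lies between $\eta^{-1}\log D$ and $\eta^{-2}\log^3D$. The problems in Theorem 7 are found by counting and are not known to be in NP. We do not know whether every linear problem in NP has a smoothed negative sampler of polynomial size.

## References

Achlioptas, D. and Coja-Oghlan, A. Algorithmic barriers from phase transitions. *FOCS*, 2008.

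Balasubramanian, K. and Kasiviswanathan, S. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

Chen, F., Chewi, S., Lu, J., and Zhang, M. S. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906, 2026.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. R. Sampling is as easy as learning the score. *ICLR*, 2023.

Chen, S., Kontonis, V., and Shah, K. Learning general Gaussian mixtures with efficient score matching. Preprint, 2024.

Gal, E., Ascher, U., and Haber, E. Target-aware data augmentation for SAT prediction. arXiv:2605.06931, 2026.

Gamarnik, D., Jagannath, A., and Wein, A. S. Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. arXiv:2004.12063, 2020.

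Gatmiry, K., Kelner, J., and Lee, H. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Kim, A. K. H. and Samworth, R. J. Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44, 2016.

Kim, Y.-H. and Milman, E. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354, 2012.

Klartag, B. and Putterman, E. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 2023.

Kontonis, V., Tzamos, C., and Zampetakis, M. Efficient truncated statistics with unknown truncation. *FOCS*, 2019.

Krzakala, F. and Zdeborová, L. Hiding quiet solutions in random constraint satisfaction problems. arXiv:0901.2130, 2009.

Lample, G. and Charton, F. Deep learning for symbolic mathematics. *ICLR*, 2020.

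Li, S. and Zadik, I. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831, 2026.

Sanchis, L. A. On the complexity of test case generation for NP-hard problems. *Inform. Process. Lett.* 36, 1990.

Selsam, D., Lamm, M., Bünz, B., Liang, P., de Moura, L., and Dill, D. L. Learning a SAT solver from single-bit supervision. *ICLR*, 2019.

Yehuda, G., Gabel, M., and Schuster, A. It's not what machines can learn, it's what we cannot teach. *ICML*, 2020. arXiv:2002.09398.

[GR] Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

[LD] Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

## Appendix

### Proof of Lemma 1

For a tensor, $|\cdot|$ is the square root of the sum of its squared entries. For a map $F:\mathbb R^D\to\mathbb R^D$ we regard $\nabla^jF$ as a $D\times D^j$ matrix, so that
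$$\|\nabla^jF\|_{\rm op}=\sup_{|v|=1}|\nabla^j\langle v,F\rangle| .$$

Let $Z'$ be a fresh standard Gaussian and put $Y_s=e^{-s}Y+\sqrt{1-e^{-2s}}\,Z'$. Write $p_s=e^{-W_s}$ for the density of $Y_s$, and $u_s(y)=y-\nabla W_s(y)$. Let $\|\cdot\|_s$ be the norm of $L^2(p_s)$, with $\|\cdot\|=\|\cdot\|_0$. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$.

**Step 1: Derivatives of conditional means.** Let $\pi$ be $\varsigma^{-2}$-strongly log-concave, and let $\pi_\lambda$ be its tilt by $e^{\langle\lambda,x\rangle}$. We claim that for bounded or polynomial $f$ and all $j\ge1$,
$$|\nabla_\lambda^j\,\mathbb E_{\pi_\lambda}f|\le j!\,\varsigma^j\sqrt{\operatorname{Var}_{\pi_\lambda}f}. \tag{3}$$

Tilting preserves the hypothesis, so we may take $\lambda=0$. Let $\psi(\lambda,x)=e^{\langle\lambda,x\rangle}/\mathbb E_\pi e^{\langle\lambda,\cdot\rangle}$. For a symmetric tensor $B$ of order $j$, put $q_B(x)=\langle B,\nabla^j_\lambda\psi(0,x)\rangle$.

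Since $\mathbb E_\pi\psi=1$, we have $\mathbb E_\pi q_B=0$ for $j\ge1$. Since $\partial_{x_i}\psi=\lambda_i\psi$, we have $\partial_iq_B=j\,q_{B_i}$, where $B_i$ is the $i$-th slice of $B$. The Poincaré inequality gives $\mathbb Eq_B^2\le\varsigma^2j^2\sum_i\mathbb Eq_{B_i}^2$. By induction, $\mathbb Eq_B^2\le(j!\,\varsigma^j|B|)^2$. The derivative in (3) is symmetric, and its inner product with $B$ is $\operatorname{Cov}_\pi(f,q_B)$. Cauchy–Schwarz proves (3).

Now $Y_s$ has the form $rX+\varsigma Z$, with $r^2+\varsigma^2=1$ and $\varsigma\ge\sigma$. Given $Y_s=y$, the vector $X$ is $\varsigma^{-2}$-strongly log-concave, and its law depends on $y$ through the tilt $\lambda=ry/\varsigma^2$. Let $m_s(y)$ be its mean. Differentiating the Gaussian kernel gives
$$u_s=\frac{r\,m_s-r^2y}{\varsigma^2},\qquad\nabla^2W_s=\frac I{\varsigma^2}-\frac{r^2}{\varsigma^4}\operatorname{Cov}(X\mid Y_s=y).$$
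The conditional covariance lies between $0$ and $\varsigma^2I$. Applying (3) to linear functions, we obtain at every point
$$I\preceq\nabla^2W_s\preceq\sigma^{-2}I, \tag{4}$$
$$\|\nabla^jm_0\|_{\rm op}\le j!\,\sigma^{-j}\ \ (j\ge1),\qquad\|\nabla^ju_s\|_{\rm op}\le j!\,\sigma^{-j-1}\ \ (j\ge2). \tag{5}$$
In particular $p_s$ is 1-strongly log-concave, and $\nabla u_s$ is symmetric and negative semidefinite.

Put $L_s=\Delta-\nabla W_s\cdot\nabla$. For $f$ with bounded derivatives of all positive orders, integration by parts gives
$$\|\nabla f\|_s^2\le\|f\|_s\|L_sf\|_s,\qquad\|L_sf\|_s^2=\|\nabla^2f\|_s^2+\mathbb E_{p_s}\langle\nabla f,\nabla^2W_s\nabla f\rangle. \tag{6}$$
Here and below there are no boundary terms, because $p_s$ has Gaussian tails and $\nabla W_s$ grows at most linearly.

**Step 2: Noise produces approximate polynomials.** Put $U_h\phi(y)=\mathbb E[\phi(Y_h)\mid Y=y]$. We show that for $\phi\in L^2(p_h)$,
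$$\inf_{P\in\mathcal P_d}\|U_h\phi-P\|\le e^{-(d+1)h}\|\phi\|_h . \tag{7}$$

Let $g\ne0$ be bounded and orthogonal to $\mathcal P_d$ in $L^2(p_0)$. Such functions are dense in $\mathcal P_d^\perp$, because $\mathcal P_d$ has finite dimension. Put $g_s(y)=\mathbb E[g(Y)\mid Y_s=y]$ and $V(s)=\|g_s\|_s^2$. Since $\mathbb E_{p_0}[g\,U_h\phi]=\mathbb E_{p_h}[g_h\phi]$, it suffices to prove $V(h)\le e^{-2(d+1)h}\|g\|^2$.

We first show that $\log V$ is convex. Gaussian convolution is injective, so $V>0$. By (3), $g_s$ has bounded derivatives, locally uniformly in $s>0$.

Both $p_s$ and $g_sp_s$ solve $\partial_sp=\Delta p+\operatorname{div}(yp)$. Hence $\partial_sg_s=\mathcal M_sg_s$, where $\mathcal M_s=\Delta+(y-2\nabla W_s)\cdot\nabla$. The same equation gives $\frac d{ds}\mathbb E_{p_s}\phi_s=\mathbb E_{p_s}(\partial_s-\mathcal M_s)\phi_s$. Apply this to $g_s^2$ and then to $|\nabla g_s|^2$. We get $V'=-2\|\nabla g_s\|_s^2$ and
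$$V''=4\|\nabla^2g_s\|_s^2+4\,\mathbb E_{p_s}\langle\nabla g_s,(2\nabla^2W_s-I)\nabla g_s\rangle\ge4\|L_sg_s\|_s^2,$$
using (4) and (6). By (6) again, $(V')^2\le VV''$, as claimed.

Next we bound $V$ for large $s$. Put $r=e^{-s}$, and let
$$k_r(x,y)=(1-r^2)^{-D/2}\exp\Big(-\frac{r^2|x|^2-2r\langle x,y\rangle+r^2|y|^2}{2(1-r^2)}\Big)$$
be the density of $rx+\sqrt{1-r^2}\,Z'$ relative to $\gamma$. Then
$$V(s)=\int\frac{\big(\mathbb E[g(Y)k_r(Y,y)]\big)^2}{\mathbb E\,k_r(Y,y)}\,d\gamma(y).$$

In this paragraph $r$ is small, and $C$ may depend on $D$, $d$, $g$ and $p_0$. The coefficient of $r^j$ in $k_r$ is a polynomial of degree at most $j$ in $x$. The terms of order at most $d$ therefore vanish from the numerator. The Taylor remainder is at most $Cr^{d+1}e^{(|x|^2+|y|^2)/16}$, so the numerator is at most $Cr^{2d+2}e^{|y|^2/8}$. By Jensen's inequality the denominator is at least $e^{-|y|^2/8}/C$. Hence $V(s)\le Ce^{-2(d+1)s}$.

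The function $\log V(s)+2(d+1)s$ is convex and bounded above as $s\to\infty$, so it is nonincreasing. Since $V\le\|g\|^2$ everywhere, this proves (7).

**Step 3: The operator $\mathcal A$.** We have $\partial_sp_s=\operatorname{div}(p_su_s)$, and $u_s$ is smooth and uniformly Lipschitz. The flow $\dot y=-u_s(y)$ therefore carries $p_0$ to $p_s$. Let $S_s$ be its inverse. It carries $p_s$ to $p_0$ and satisfies $\partial_sS_s=\nabla S_s\,u_s$. It is obtained by flowing along $+u$ with time reversed, so $\nabla u\preceq0$ gives $\|\nabla S_s\|_{\rm op}\le1$.

Put $\theta=\sigma/(132\ell)$ and $h=-\log\cos\theta$, so that $\theta^2/2\le h\le\theta^2$. Define
$$\mathcal Af(y)=U_h(f\circ S_h)(y)=\mathbb Ef\big(S_h(y\cos\theta+Z'\sin\theta)\big).$$
Since $\|f\circ S_h\|_h=\|f\|$, inequality (7) gives
$$\inf_{P\in\mathcal P_d}\|\mathcal Af-P\|\le e^{-(d+1)\theta^2/2}\|f\|. \tag{8}$$

We also claim that for smooth Lipschitz $f$,
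$$\|f-\mathcal Af\|\le\theta\,\|\nabla f\|. \tag{9}$$
For $0\le t\le\theta$, put $s=-\log\cos t$, $R_t=Y\cos t+Z'\sin t$ and $G_t=S_s(R_t)$. Then $R_t\sim p_s$ and $G_t\sim p_0$. For $t>0$,
$$\dot R_t=\frac{Z'-R_t\sin t}{\cos t}=\frac{R_t\cos t-Y}{\sin t}.$$
Since $\mathbb E[Z'\mid R_t]=\sin t\,\nabla W_s(R_t)$, the first expression gives $\mathbb E[\dot R_t\mid R_t]=-\tan t\;u_s(R_t)$. Given $R_t$, the vector $Y$ is $\sin^{-2}t$-strongly log-concave, so the second gives $\operatorname{Cov}(\dot R_t\mid R_t)\preceq I$.

As $ds/dt=\tan t$, the chain rule yields
$$\dot G_t=\nabla S_s(R_t)\big(\dot R_t-\mathbb E[\dot R_t\mid R_t]\big).$$
Conditioning on $R_t$, we find $\mathbb E\big(\frac d{dt}f(G_t)\big)^2\le\mathbb E|\nabla f(G_t)|^2=\|\nabla f\|^2$. Thus $f(G_\theta)-f(Y)$ has $L^2$ norm at most $\theta\|\nabla f\|$. Taking its conditional expectation given $Y$ proves (9).

**Step 4: Iterating $\mathcal A$ preserves smoothness.** From now on, let $f$ be a coordinate of $m_0$ minus its mean. Then $\|f\|\le1$, because $\operatorname{Cov}X\preceq I$. We show that at every point
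$$|\nabla^j\mathcal A^if|\le j!\,(4/\sigma)^j\qquad(j\ge1,\ 0\le i\le\ell). \tag{10}$$

We use the chain rule in the form
$$\frac{\|\nabla^j(G\circ\Psi)\|_{\rm op}}{j!}\le\sum_{a=1}^j\frac{\|(\nabla^aG)\circ\Psi\|_{\rm op}}{a!}\sum_{\substack{j_1+\dots+j_a=j\\ j_1,\dots,j_a\ge1}}\ \prod_{b=1}^a\frac{\|\nabla^{j_b}\Psi\|_{\rm op}}{j_b!}. \tag{11}$$
No factor of the dimension appears. Each term of the chain rule is the matrix $\nabla^aG$, times a tensor product of the matrices $\nabla^{j_b}\Psi$, times the orthogonal projection onto symmetric tensors. Operator norms multiply under tensor products.

The function $\mathcal A^if$ is an average of functions $f\circ\Psi$. Each $\Psi$ is built from the identity by applying, $i$ times, a map $y\mapsto y\cos\theta+z\sin\theta$ followed by a flow along $+u$ for time $h$. Fix a starting point $y$ and an integer $J$, and follow
$$E=\sum_{j=1}^J\frac{\|\nabla^j\Psi(y)\|_{\rm op}}{j!}\,(\sigma/4)^j$$
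through this construction. Initially $E=\sigma/4$, and the affine maps do not increase it.

During a flow, $\nabla^j\Psi$ changes at rate $\nabla^j(u\circ\Psi)$. The term with $a=1$ is $\nabla u\cdot\nabla^j\Psi$, which generates contractions because $\nabla u\preceq0$. By Duhamel's formula, only the terms with $a\ge2$ can increase the norm. By (5) and (11), as long as $E\le\sigma/2$ it grows at rate at most
$$\sum_{a\ge2}\sigma^{-a-1}E^a\le\frac1{2\sigma}.$$
The total flow time is at most $\ell\theta^2\le\sigma^2/4$. By continuity, $E$ never exceeds $3\sigma/8$.

A last application of (5) and (11) gives
$$\sum_{j=1}^J\frac{|\nabla^j(f\circ\Psi)(y)|}{j!}(\sigma/4)^j\le\sum_{a\ge1}(E/\sigma)^a\le1 .$$
Since $J$ and $y$ were arbitrary, averaging over $\Psi$ proves (10).

**Step 5: The errors decrease geometrically.** Put $f_i=(I-\mathcal A)^if$. By (10) and the binomial theorem, $|\nabla^jf_i|\le2^\ell j!\,(4/\sigma)^j$ for $i\le\ell$ and $j\ge1$. We claim that for each $i<\ell$,
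$$\|f_i\|\le4^{-\ell}\qquad\text{or}\qquad\|f_{i+1}\|\le\tfrac14\|f_i\|. \tag{12}$$

Let $a_j=\|\nabla^jf_i\|$. If $a_1\le(33\ell/\sigma)a_0$, then (9) gives the second alternative.

Otherwise, apply (4) and (6) to each entry of $\nabla^{j-1}f_i$, and sum using Cauchy–Schwarz. This gives
$$a_j^2\le a_{j-1}\,(a_{j+1}+a_j/\sigma),\qquad\text{that is,}\qquad\frac{a_{j+1}}{a_j}\ge\frac{a_j}{a_{j-1}}-\frac1\sigma .$$
By induction, $a_j>0$ and $a_j/a_{j-1}>32\ell/\sigma$ for $1\le j\le\ell$. Therefore
$$a_0\le\Big(\frac\sigma{32\ell}\Big)^\ell a_\ell\le\frac{2^\ell\,\ell!\,4^\ell}{(32\ell)^\ell}\le4^{-\ell},$$
which is the first alternative.

Let $i$ be the first index with $\|f_i\|\le4^{-\ell}$. By (12), $i\le\ell$, and $\|f_b\|\le4^{-b}$ for all $b<i$. Telescoping gives
$$f=\mathcal A(f_0+\dots+f_{i-1})+f_i ,$$
where the sum in parentheses has norm at most $\frac43$.

Take $d=\lfloor70000\,\ell^3/\sigma^2\rfloor$. Since $70000\ge4\cdot132^2$, we have $(d+1)\theta^2/2\ge2\ell$. By (8),
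$$\inf_{P\in\mathcal P_d}\|f-P\|\le\tfrac43e^{-2\ell}+4^{-\ell}\le3\cdot4^{-\ell}.$$
Adding back the mean of the coordinate completes the proof. ∎
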